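# The Price of Maximum-Variance Task Selection in Multi-Task Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task Bayesian optimization seeks to maximize the average of $M$ correlated functions while evaluating one of them per round. The MT-GPUCB algorithm of Shen et al. evaluates the task with the largest posterior variance at the query point and has regret $O(\sqrt{T\beta_T\gamma_T})$. We determine the worst-case cost of this task rule, for functions in the unit ball of a known separable kernel and Gaussian noise of fixed variance. For every continuous nonconstant input kernel on a compact domain and every $M\ge2$, some task covariance makes the rule incur regret $\Omega(\sqrt{T\gamma_T/\log T})$, *however the query points are chosen*, even if all tasks share their maximizers. For Matérn kernels, the rule can force regret $\Omega(M^{\nu/(2\nu+d)}T^{(\nu+d)/(2\nu+d)})$ even when all task correlations exceed $0.99$. We also find the minimax regret over the unit ball for every task covariance, up to logarithms of $T$ and of a covering number. It is the regret of the hardest subproblem with proportional tasks, and selecting tasks by covariance attains it. Consequently, up to such logarithms, maximum-variance selection needs $MT$ evaluations in the worst case, and never more, to match what optimal selection achieves with $T$.

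**Keywords:** Multi-task Bayesian Optimization; Task Selection; Regret Lower Bound; Optimal Design.

## 1 Introduction

Many tuning problems have an objective that is an average. A cross-validation error is an average over folds, and the calibration error of a simulator is an average over operating conditions. Each term is expensive to evaluate, so the experimenter must decide both where to evaluate and which term, or task, to evaluate there.

Multi-task Bayesian optimization (Swersky et al., 2013) models the tasks jointly by a Gaussian process. In this framework, Shen et al. (2023) proposed the two-step algorithm MT-GPUCB. Its first step picks the point with the largest sum of upper confidence bounds. Its second step picks the task with the largest posterior variance at that point. They proved a regret bound of order $\sqrt{T\beta_T\gamma_T}$, where $\beta_T$ is a confidence parameter and $\gamma_T$ is the maximum information gain of the joint model.

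The second step is meant to save evaluations. The obvious alternative, evaluating all $M$ tasks at every point, wastes at most a factor $M$ against any task rule. However, $\gamma_T$ measures the cost of learning every task, while the regret involves only their average. The bound therefore leaves open whether anything is saved, and whether a better first step or a sharper analysis could improve it.

This paper answers these questions in the worst case, for functions of bounded norm under a known separable kernel with noise of fixed variance. Its contributions are the following.

- **The second step is an obstruction.** For every input kernel there is a task covariance for which no choice of query points improves on $\sqrt{T\gamma_T}$ by more than a factor of order $\sqrt{\log T}$ (Theorem 1). For Matérn kernels this holds without the logarithm, for distinct and strongly correlated tasks (Theorem 2). All the hard instances have tasks with common maximizers.
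- **The best possible regret is identified.** For every input kernel and task covariance, we determine the minimax regret over the unit ball up to logarithmic factors, and give a task rule that attains it (Theorem 3).
- **The worst-case price is $M$.** With suitable query points, maximum-variance selection loses no more than the factor $M$ exhibited by the examples, again up to logarithms (Corollary 1).

**Remark 1** (Discussion on related work). *The maximum-variance rule also appears in the simulator algorithm of Kirschner et al. (2020), with an upper bound of the same form. The closest negative result we know is an example of Toscano-Palmerin and Frazier (2018, Appendix D) on which the algorithm of Swersky et al. is inefficient. It concerns one acquisition function, whereas our bounds cover every rule for choosing points. Chowdhury and Gopalan (2021) and Sessa et al. (2023) give upper bounds that depend on task similarity, in models where all tasks are observed or each task has its own action. Hübotter et al. (2024) study sampling aimed at a target and give upper bounds on its posterior variance.*

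*For one task, Scarlett et al. (2017) proved the Matérn lower bound, and Ma and Scarlett (2026) proved a lower bound of order $\sqrt{T\gamma_T/\log T}$ for general kernels. The latter does not extend to the joint $\gamma_T$ in our problem: Theorem 3 shows that unrestricted policies can do much better. We use it as a tool.*

Section 2 sets up the model, and Section 3 introduces the task rules and our algorithm. Section 4 states the regret bounds, Section 5 evaluates them in two cases, and Section 6 concludes. The proofs are in the appendices.

## 2 Theoretical Foundations

Let $\mathcal X\subset\mathbb R^d$ be compact. Throughout, an *input kernel* is a continuous, nonconstant, positive semidefinite kernel $k$ on $\mathcal X$ with $\max_xk(x,x)=1$. Let $\mathcal H$ be its reproducing kernel Hilbert space (RKHS), and put
$$\phi(x)=k(x,\cdot),\qquad \Delta=\max_{x,x'}\|\phi(x)-\phi(x')\|>0.$$

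A *task covariance* is a positive semidefinite $M\times M$ matrix $K$ with $K_{mm}\le1$. Write $K_{mm'}=\langle v_m,v_{m'}\rangle$ with $v_m\in\mathbb R^M$, and put $\bar v=\frac1M\sum_mv_m$ and $\kappa=\|\bar v\|$. The unit ball of the RKHS of $k\otimes K$ is
$$\mathcal F=\big\{f(x,m)=\langle\theta,\phi(x)\otimes v_m\rangle:\ \theta\in\mathcal H\otimes\mathbb R^M,\ \|\theta\|\le1\big\}.$$
The objective is $\bar f(x)=\frac1M\sum_mf(x,m)$. We assume $\kappa>0$, since otherwise $\bar f=0$.

In round $t$, a possibly randomized policy picks $(x_t,m_t)$ and observes $y_t=f(x_t,m_t)+\epsilon_t$. The $\epsilon_t$ are independent $N(0,\sigma^2)$ with $\sigma>0$. For $z,z'\in\mathbb R^M$, define
$$\psi_t=\phi(x_t)\otimes v_{m_t},\qquad V_t=I+\sigma^{-2}\sum_{i\le t}\psi_i\psi_i^\top,$$
$$c_t(x;z,z')=(\phi(x)\otimes z)^\top V_t^{-1}(\phi(x)\otimes z'),\qquad \sigma_t(x;z)=c_t(x;z,z)^{1/2}.$$
Then $\sigma_t(x,m):=\sigma_t(x;v_m)$ is the Gaussian process posterior standard deviation of task $m$ at $x$. The quantity $\sigma_t(x;z)$ is a seminorm in $z$ and is nonincreasing in $t$.

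The maximum information gain is $\gamma_T=\frac12\max\log\det V_T$, taken over all query sequences. We write $\gamma_T^{\mathcal X}(\varsigma)$ for the same quantity for a single task with kernel $k$ and noise variance $\varsigma^2$.

We also need a version with a continuous budget. For a finitely supported measure $\xi$ on $\mathcal X$, let $\Sigma_\xi=\sum_x\xi(x)\phi(x)\phi(x)^\top$. Define
$$G(s)=\sup_{\xi(\mathcal X)=s}\log\det(I+\Sigma_\xi),\qquad r(s)=\sqrt{G(s)/s},\qquad r(0)=1.$$
Up to logarithms, $r(T)$ is the optimal regret per round for one task after $T$ rounds. The function $G$ is nondecreasing, is concave because $\log\det$ is concave, and satisfies $\log(1+s)\le G(s)\le s$. Hence
$$r(s)\text{ is nonincreasing},\qquad \sqrt s\,r(s)\text{ is nondecreasing}.\tag{1}$$

Group any $T$ queries by task. Fischer's determinant inequality and concavity give $2\gamma_T\le MG(T/(M\sigma^2))$. Thus, for every $K$,
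$$\sqrt{T\gamma_T}\le\max\{1,\sigma^{-1}\}\;T\,r(T/M).\tag{2}$$

Two known single-task results are used.

**Fact 1** (Ma and Scarlett, 2026, Section 3). *For one task with Gaussian noise of variance $\varsigma^2$, the worst-case expected cumulative regret of any policy over the unit ball of $\mathcal H$ is at least*
$$\min\{1,2\Delta\}\,\frac{\sqrt2\,\varsigma}{32}\sqrt{\frac{T\gamma_T^{\mathcal X}(\varsigma)}{1+\log(1+T/\varsigma^2)}}.$$

**Fact 2** (Janz et al., 2026, Corollary 7). *For the Matérn-$\nu$ kernel on $[0,1]^d$, with $\alpha=d/(2\nu+d)$, one has $\gamma_N^{\mathcal X}(\varsigma)\le C(N/\varsigma^2)^\alpha$ for all $N\ge1$ and $\varsigma>0$.*

Approximating the proportions of $\xi$ by rationals, Fact 2 gives $G(s)\le Cs^\alpha$ for all $s>0$.

## 3 Task Selection by Variance and by Covariance

Shen et al. work under the following assumption.

**Assumption 1.** *The functions $f(\cdot,1),\dots,f(\cdot,M)$ have the same set of maximizers.*

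Their task rule is
$$m_t\in\arg\max_m\ \sigma_{t-1}(x_t,m).\tag{MV}$$
An *MV policy* is any policy that obeys this rule. It may choose the points and break ties in any way, and it may know $T$. MT-GPUCB is an MV policy for every choice of $\beta_t$.

To describe what an unrestricted policy can achieve, call $g\in\mathbb R^M$ a *profile* if $gg^\top\preceq K$. Equivalently, $g_m=\langle u,v_m\rangle$ for some $u$ with $\|u\|\le1$. Write $\bar g=\frac1M\sum_mg_m$. For $\|h\|_{\mathcal H}\le1$, the function $f(x,m)=g_mh(x)$ belongs to $\mathcal F$. It satisfies Assumption 1 when all $g_m>0$.

On these functions, the most informative task has signal $\|g\|_\infty$, and regret is charged at rate $|\bar g|$. The hardest such subproblem has value
$$\omega(s)=\sup_{gg^\top\preceq K}|\bar g|\;r\big(s\|g\|_\infty^2\big).\tag{3}$$
The function $\omega$ inherits both properties in (1). Moreover,
$$\kappa\,r(s)\le\omega(s)\le\kappa\,r(\kappa^2s)\le r(s).\tag{4}$$
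The first inequality comes from $u=\bar v/\kappa$. The others follow from (1) and $|\bar g|\le\min\{\kappa,\|g\|_\infty\}$.

Our algorithm splits the objective into components. Let $\mathcal E=\operatorname{conv}\{\pm v_1,\dots,\pm v_M\}$ be the set of Elfving (1952), and let $r_j=r(4^j)$. Lemma 4 shows that for each $\ell\ge1$ there are $z_0,\dots,z_\ell\in\mathbb R^M$ with
$$\bar v=3\,\omega(4^\ell)\sum_{j=0}^\ell\frac{z_j}{r_j},\qquad\|z_j\|\le1,\qquad z_j\in2^{\ell-j}\mathcal E\ \text{ for }j\ge1.\tag{5}$$
A component with small $j$ may be hard to observe, but it is needed only to low accuracy. While learning the component $z$, the *maximum-covariance* rule is
$$m_t\in\arg\max_m\ |c_{t-1}(x_t;z,v_m)|.\tag{MC}$$

Algorithm 1 can be run with either rule. Put $Q=1$ for (MC) and $Q=M$ for (MV), and let $T\ge Q$. Let $\mathcal N_T\subset\mathcal X$ be a smallest $T^{-1/2}$-net for the distance $\|\phi(x)-\phi(x')\|$. Set
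$$L=\lfloor\log_4(T/Q)\rfloor+1,\qquad\beta=1+\sqrt{2L\log(2LT|\mathcal N_T|)},\qquad w_\ell=15\beta(\ell+1)\,\omega(4^\ell).$$

Each observation is split into $L$ copies. Draw independent $\zeta_t^1,\dots,\zeta_t^L\sim N(0,L\sigma^2)$ and put
$$y_t^\ell=y_t+\zeta_t^\ell-\frac1L\sum_{i=1}^L\zeta_t^i.$$

> **Algorithm 1: Componentwise elimination**
>
> Start with $\mathcal A=\mathcal N_T$, break ties in a fixed order, and stop after $T$ evaluations.
>
> For each phase $\ell=1,\dots,L$, take $z_0,\dots,z_\ell$ from (5) and do the following.
>
> 1. For each stage $j=1,\dots,\ell$, while some $x\in\mathcal A$ has $\sigma_t(x;z_j)>5r_j$:
>    - **Step 1.** Choose such a point $x$.
>    - **Step 2.** Query $x$ repeatedly, selecting tasks by (MV) or by (MC) with $z=z_j$, until $\sigma_t(x;z_j)\le r_j$.
> 2. Compute the posterior mean $\hat f_\ell$ of $\bar f$ from the $\ell$-th copies of all observations so far.
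> 3. Remove from $\mathcal A$ every $x$ with $\hat f_\ell(x)<\max_{\mathcal A}\hat f_\ell-2w_\ell$.
>
> Spend any remaining rounds at one point of $\mathcal A$, using the same task rule.

Phased elimination is standard for kernel bandits (Camilleri et al., 2021; Li and Scarlett, 2022). Splitting the observations is Gaussian data thinning (Neufeld et al., 2024), which has been combined with phased elimination before; see the account in Hu and Simchi-Levi (2026). We use it because (MV) depends on the whole query history, so earlier phases cannot simply be discarded.

## 4 Regret Analysis

The cumulative regret is $R_T=\sum_{t\le T}\big(\max_x\bar f(x)-\bar f(x_t)\big)$. Under Assumption 1, this is the regret of Shen et al. Let $\mathcal R_T^*=\inf\sup_{f\in\mathcal F}\mathbb ER_T$, with the infimum over all policies. Let $\mathcal R_T^{\rm MV}$ be the same quantity with the infimum over MV policies.

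Unless stated otherwise, the positive constants $c,c',C$ depend only on $\sigma$ and $\Delta$. They never depend on $M$ or $T$.

**Theorem 1.** *Let $k$ be any input kernel, $M\ge2$, $n=\lfloor M/2\rfloor$ and $u=n^{-1/2}(e_1+\dots+e_n)$. Let $K$ be the Gram matrix of*
$$v_m=e_m\quad(m\le n),\qquad v_m=u/2\quad(m>n).$$
*For every $T\ge1$ and every MV policy, the supremum over $f\in\mathcal F$ satisfying Assumption 1 obeys*
$$\sup_f\ \mathbb ER_T\ \ge\ c\,\frac{T\,r(T/M)}{\sqrt{\log(eT)}}\ \ge\ c'\sqrt{\frac{T\gamma_T}{\log(eT)}}.$$

*Proof.* See Appendix A.1. □

Here at least half of the tasks are proportional to the objective, and (MV) never learns from any of them. One might attribute this to the duplicated tasks, their smaller variance, or the weak correlations. The next theorem removes all three features.

**Theorem 2.** *Let $k$ be a Matérn-$\nu$ kernel on $[0,1]^d$, with $\nu>0$. Let $T\ge M\ge2$, $n=\lfloor M/2\rfloor$, $0\le\rho<1$ and $0<\eta\le\frac12M^{-2\nu/d}$. Consider the positive definite correlation matrix*
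$$K=\rho\,\mathbf 1\mathbf 1^\top+(1-\rho)\begin{pmatrix}I_n&0\\0&(1-\eta)\mathbf 1\mathbf 1^\top+\eta I_{M-n}\end{pmatrix},$$
*whose entries are all at least $\rho$. For every MV policy there is an $f\in\mathcal F$ satisfying Assumption 1 such that, with probability at least $1/4$,*
$$R_T\ \ge\ c\,M^{\frac{\nu}{2\nu+d}}\,T^{\frac{\nu+d}{2\nu+d}}\ \ge\ c'\sqrt{T\gamma_T}.$$
*The constants depend only on $k$, $\sigma$ and $\rho$. The same holds for independent bounded noise with density $\sigma^{-1}\cos^2(\pi y/(2\sigma))$ on $[-\sigma,\sigma]$.*

*Proof.* See Appendix A.2. □

The last sentence places the example within condition (3) of Theorem 1 of Shen et al. In this example a policy can steer (MV) toward the informative tasks through its choice of points. The proof shows that steering gains at most a constant factor.

For the upper bounds, put
$$\Lambda_T=\log^{5/2}(eT)\,\sqrt{\log(eT|\mathcal N_T|)}.$$
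For a fixed finite domain, and for Matérn or squared exponential kernels, $\Lambda_T=O(\log^3(eT))$.

**Theorem 3.** *For every input kernel, task covariance and $T\ge1$,*
$$c\,\frac{T\,\omega(T)}{\sqrt{\log(eT)}}\ \le\ \mathcal R_T^*\ \le\ C\Lambda_T\,T\,\omega(T).\tag{6}$$
*For $T\ge M$,*
$$\mathcal R_T^{\rm MV}\le C\Lambda_T\,T\,\omega(T/M).\tag{7}$$
*Algorithm 1 attains the upper bounds with (MC) and (MV), respectively. The lower bound in (6) remains valid over the functions satisfying Assumption 1 if one of the following conditions holds:*

1. *All rows of $K$ have the same sum.*
2. *$K$ is invertible and the off-diagonal entries of $K^{-1}$ are nonpositive.*

*Proof.* See Appendix B. □

**Corollary 1.** *For every input kernel, task covariance and $T\ge1$,*
$$\frac{\mathcal R_{MT}^{\rm MV}}{MT}\ \le\ C\Lambda_{MT}\sqrt{\log(eT)}\;\frac{\mathcal R_T^*}{T}.$$
*For every input kernel and $M\ge2$, there is a task covariance such that, for all $T\ge1$,*
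$$\frac{\mathcal R_{MT}^{\rm MV}}{MT}\ \ge\ \frac{c}{\Lambda_T\sqrt{\log(eMT)}}\;\frac{\mathcal R_T^*}{T}.$$

*Proof.* For the first claim, combine (7) at horizon $MT$ with the lower bound in (6). For the second, combine Theorem 1 at horizon $MT$ with the upper bound in (6) and with (4). □

In this worst-case sense, maximum-variance selection has no advantage, beyond logarithms, over evaluating every task at every point.

**Remark 2** (Discussion on the conditions). *Conditions 1 and 2 cover equicorrelated tasks, any two nonnegatively correlated tasks with invertible $K$, and inverses of regularized graph Laplacians. Some condition is needed under Assumption 1. If $K=gg^\top$ with $g=(1,-\frac12)$, the assumption forces $f$ to be constant in $x$, so the regret is zero although $\omega>0$.*

*Our theorems concern a fixed kernel and worst-case functions. They do not contradict the experiments of Shen et al., which use few tasks and fit the kernel parameters to the data.*

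## 5 Analytical Case Studies

### 5.1 Cross-Validation and Strongly Correlated Tasks

Exchangeable folds have $K=(1-\rho)I+\rho\mathbf 1\mathbf 1^\top$, so $\kappa^2=\rho+(1-\rho)/M$. The constant profile $g=\kappa\mathbf 1$ attains the middle bound in (4). Up to logarithms, the minimax regret is therefore
$$\sqrt{T\,G(\kappa^2T)},$$
with or without Assumption 1.

More generally, suppose that all entries of $K$ are at least $\rho>0$. The profile of $\bar v/\kappa$ is positive and has mean $\kappa\ge\sqrt\rho$. By Lemma 1, every policy has worst-case regret at least $c\sqrt\rho\,Tr(T)/\sqrt{\log(eT)}$ under Assumption 1.

A uniformly random task gives an unbiased observation of $\bar f$, with sub-Gaussian variance proxy $1+\sigma^2$. Single-task batched elimination (Li and Scarlett, 2022) then achieves $Tr(T)$ up to logarithms. So when tasks are strongly correlated, no rule gains much over random selection in the minimax sense, while Theorem 2 shows that (MV) can lose a power of $M$.

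### 5.2 A Summary Task

Take $n$ independent tasks $v_m=e_m$. By Section 5.1, $\omega(T)=n^{-1/2}r(T/n)$.

Now add the single task $v_{n+1}=u/2$, where $u=n^{-1/2}\sum_{m\le n}e_m$. Then $\bar v=\kappa u$ with $\kappa$ of order $n^{-1/2}$, and every profile has $|\bar g|\le2\kappa\|g\|_\infty$. By (1) and (4),
$$\kappa\,r(T)\le\omega(T)\le2\kappa\,r(T).$$
The added task thus multiplies the effective budget by $n$, and (MC) realizes this gain. The argument of Appendix A.1 shows that (MV) never learns from the added task.

## 6 Conclusion

For a known separable kernel and Gaussian noise of fixed variance, the factor $\sqrt{T\gamma_T}$ in the MT-GPUCB bound cannot be improved in general, beyond logarithms, while its task rule is kept. Once the rule is dropped, the minimax regret over the unit ball is $T\omega(T)$ up to logarithms. The largest gap between the two settings corresponds to a factor $M$ in the number of evaluations.

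Three questions remain open. The first is the minimax regret under Assumption 1 for arbitrary task covariances. The second is the corresponding theory under a Gaussian process prior, or as $\sigma\to0$. The third is the correct power of the logarithms in Theorem 3.

## A Proofs of Theorems 1 and 2

### A.1 Proof of Theorem 1

Lemma 1 reduces proportional tasks to a single task with larger noise. The theorem follows by identifying the tasks that (MV) can select.

**Lemma 1.** *Let $g$ be a profile and $0<b\le1$. Suppose that a policy only queries pairs $(x,m)$ with $|g_m|\le b$ or $\phi(x)=0$. Then, over the functions $f(x,m)=g_mh(x)$ with $\|h\|\le1$,*
$$\sup_h\mathbb ER_T\ge c\,|\bar g|\,T\,r(Tb^2)\big/\sqrt{\log(eT)}.$$

*Proof.* Changing the signs of $g$ and $h$, assume $\bar g\ge0$. Put $\varsigma=\sigma/b\ge\sigma$.

Given a single-task observation $y'\sim N(h(x),\varsigma^2)$, pass to the policy $g_my'$ plus independent $N(0,\sigma^2-g_m^2\varsigma^2)$ noise. If $\phi(x)=0$, pass it $N(0,\sigma^2)$ noise instead. This simulates the multi-task observation exactly. We obtain a single-task policy, and $R_T$ is $\bar g$ times its regret.

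To apply Fact 1, we compare $\gamma_T^{\mathcal X}(\varsigma)$ with $G$. Choose $T$ single-task points greedily by largest posterior variance, and put
$$U=I+\varsigma^{-2}\sum_t\phi(x_t)\phi(x_t)^\top,\qquad a=\varsigma^{-2}\max_x\phi(x)^\top U^{-1}\phi(x)\le\sigma^{-2}.$$
The chain rule for determinants gives $\log\det U\ge T\log(1+a)\ge Ta/(1+\sigma^{-2})$. For any $\xi$ of mass $T/\varsigma^2$,
$$\log\det(I+\Sigma_\xi)\le\log\det(U+\Sigma_\xi)\le\log\det U+Ta\le(2+\sigma^{-2})\log\det U.$$
Hence $G(T/\varsigma^2)\le(4+2\sigma^{-2})\gamma_T^{\mathcal X}(\varsigma)$. Finally, by (1),
$$\varsigma\sqrt{TG(T/\varsigma^2)}=T\,r(Tb^2/\sigma^2)\ge\min\{1,\sigma\}\,T\,r(Tb^2).$$
Fact 1 now gives the claim. □

*Proof of Theorem 1.* We show by induction that $V_t$ is block diagonal with respect to the spaces $\mathcal H\otimes e_j$. This holds for $V_0=I$. If it holds at time $t$, then for every $x$ and every $m>n$,
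$$\sigma_t^2(x,m)=\frac1{4n}\sum_{j\le n}\sigma_t^2(x,j)\le\frac14\max_{j\le n}\sigma_t^2(x,j).$$
If $\phi(x)\ne0$, the maximum is positive, so (MV) selects a task $j\le n$ and only block $j$ is updated. If $\phi(x)=0$, the query leaves $V_t$ unchanged. This completes the induction.

The profile of $u$ has $g_m=n^{-1/2}$ for $m\le n$ and $g_m=\frac12$ for $m>n$. It is positive, so Assumption 1 holds, and $\bar g\ge\frac14$. Lemma 1 applies with $b=n^{-1/2}$. Since $n\ge M/3$, (1) gives $r(T/n)\ge r(T/M)/\sqrt3$. This proves the first inequality, and (2) gives the second. □

### A.2 Proof of Theorem 2

Lemma 2 shows that every query sequence obeying (MV) collects little information on half of the domain. Lemma 3 is a standard change of measure. The theorem then follows by hiding a bump, as in Scarlett et al. (2017). Constants in this subsection depend only on $k$, $\sigma$ and $\rho$.

Let
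$$q=\big\lceil16(T/n)^{1/(2\nu+d)}\big\rceil,\qquad\delta=1/q.$$
Partition $[0,1]^d$ into $P=q^d\ge16$ cubic cells of side $\delta$. Note that
$$T/n\le\delta^{-2\nu-d},\qquad\delta\ge\tfrac1{17}(n/T)^{1/(2\nu+d)}.\tag{8}$$

Fix a smooth function $\Psi$ supported in $(-\frac12,\frac12)^d$ with $0\le\Psi\le1=\Psi(0)$. The Matérn RKHS on $\mathbb R^d$ is norm-equivalent to the Sobolev space $H^{\nu+d/2}$ (Wendland, 2004, Chapter 10), and restriction to the cube does not increase the norm. By scaling, there is $c_0>0$ such that
$$\Psi_y(x)=c_0\delta^\nu\,\Psi\big((x-y)/\delta\big)$$
satisfies $\|\Psi_y\|_{\mathcal H}\le1$ for every $y\in[0,1]^d$.

Let $g_m=n^{-1/2}$ for $m\le n$ and $g_m=1$ for $m>n$. Let $D$ be the block matrix in the theorem, so that $K\succeq(1-\rho)D$. We have $e_je_j^\top\preceq D$ for $j\le n$. Since $\eta\le\frac12$, we also have
$$gg^\top\preceq2\operatorname{diag}\big(n^{-1}\mathbf 1\mathbf 1^\top,\ \mathbf 1\mathbf 1^\top\big)\preceq4D.$$
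Thus $\sqrt{1-\rho}\,e_j$ for $j\le n$, and $\frac12\sqrt{1-\rho}\,g$, are profiles.

**Lemma 2.** *There is a constant $C_1$ with the following property. For every sequence $(x_t,m_t)_{t\le T}$ obeying (MV), at least half of the cells $J$ satisfy*
$$\#\{t:x_t\in J\}\le T/2\qquad\text{and}\qquad\sum_{t:\,x_t\in J}g_{m_t}^2\le C_1\delta^{-2\nu}.\tag{9}$$

*Proof.* Some task $j\le n$ is queried at most $T/n$ times. Call a cell *crowded* if it and its adjacent cells, at most $3^d$ cells in all, contain more than $8\cdot3^dT/(nP)$ of the queries to task $j$. At most $P/8$ cells are crowded.

First, task $j$ stays uncertain on the other cells. Let $y$ lie in a cell that is not crowded, and put
$$p(x,m)=\sqrt{1-\rho}\;\Psi_y(x)\,\mathbb 1\{m=j\}.$$
This function belongs to $\mathcal F$; let $\theta$, with $\|\theta\|\le1$, represent it. By (8), $\sum_tp(x_t,m_t)^2\le8\cdot3^dc_0^2$. The Cauchy–Schwarz inequality gives
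$$(1-\rho)c_0^2\delta^{2\nu}=p(y,j)^2\le\sigma_T^2(y,j)\;\theta^\top V_T\theta\le\sigma_T^2(y,j)\big(1+8\cdot3^dc_0^2\sigma^{-2}\big).$$
Hence $\sigma_T^2(y,j)\ge c_1\delta^{2\nu}$ for a constant $c_1\in(0,1]$.

Second, this limits the queries to the informative tasks. Let $\mathcal T$ be the set of rounds in which $m_t>n$ and the cell of $x_t$ is not crowded, and let $N=|\mathcal T|$. For $t\in\mathcal T$, rule (MV) implies
$$\sigma_{t-1}^2(x_t,m_t)\ge\sigma_{t-1}^2(x_t,j)\ge\sigma_T^2(x_t,j)\ge c_1\delta^{2\nu}.$$
Discarding the observations outside $\mathcal T$ only increases the variance on the left. Let $\Gamma$ be the Gram matrix of $(\psi_t)_{t\in\mathcal T}$. The chain rule gives
$$\log\det(I+\sigma^{-2}\Gamma)\ge N\log(1+\sigma^{-2}c_1\delta^{2\nu})\ge\frac{c_1N\delta^{2\nu}}{1+\sigma^2}.$$

On the tasks $m>n$, the matrix $K$ is dominated by $\mathbf 1\mathbf 1^\top+\eta I$. Hence $\Gamma\preceq\Gamma_1+\eta\Gamma_2$, where $\Gamma_1=[k(x_t,x_{t'})]$ and $\Gamma_2=[k(x_t,x_{t'})\mathbb 1\{m_t=m_{t'}\}]$. Subadditivity of $\log\det(I+\cdot)$, concavity of $G$ and Fact 2 give
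$$\log\det(I+\sigma^{-2}\Gamma)\le G\Big(\frac N{\sigma^2}\Big)+MG\Big(\frac{\eta N}{M\sigma^2}\Big)\le CN^\alpha\big(1+M^{1-\alpha}\eta^\alpha\big)\le2CN^\alpha.$$
Since $1-\alpha=2\nu/(2\nu+d)$, the last two displays yield $N\le C_2\delta^{-2\nu-d}$.

Finally, the sum of $g_{m_t}^2$ over all queries in cells that are not crowded is at most
$$N+T/n\le(C_2+1)P\delta^{-2\nu}.$$
Take $C_1=8(C_2+1)$. At most $P/8$ of those cells violate the second condition in (9), and at most one cell violates the first. Counting the crowded cells as well, at most $P/8+P/8+1\le P/2$ cells are excluded. □

**Lemma 3.** *Under either noise law of Theorem 2, let $\Omega$ be an event on which $\sum_tf(x_t,m_t)^2\le\sigma^2/64$. Then $\mathbb P_f(\Omega)\ge\mathbb P_0(\Omega)-\frac14$, where $\mathbb P_0$ is the law under the zero function.*

*Proof.* Condition on the internal randomness of the policy. Let $\mathbb P'$ be the law under which observation $t$ has mean
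$$\mu_t=f(x_t,m_t)\,\mathbb 1\Big\{\sum_{i\le t}f(x_i,m_i)^2\le\sigma^2/64\Big\}.$$
Then $\sum_t\mu_t^2\le\sigma^2/64$ always, and the densities of $\mathbb P'$ and $\mathbb P_f$ agree on $\Omega$.

Both noise densities $p$ satisfy $\|(\sqrt p)'\|_2^2\le4/\sigma^2$. Therefore
$$a_t:=\int\sqrt{p(y)\,p(y-\mu_t)}\,dy\ge1-2\mu_t^2/\sigma^2,\qquad\prod_ta_t\ge\frac{31}{32}.$$
Each $a_t$ is determined by $y_1,\dots,y_{t-1}$. So $\prod_t\big(\sqrt{p(y_t)p(y_t-\mu_t)}/a_t\big)$ is a probability density, and the Hellinger affinity of $\mathbb P_0$ and $\mathbb P'$ is at least $31/32$. Their total variation distance is at most $\sqrt{1-(31/32)^2}<\frac14$. □

*Proof of Theorem 2.* By Lemma 2 and averaging over cells, some fixed cell $J$ satisfies (9) with $\mathbb P_0$-probability at least $\frac12$. Call this event $\Omega$. Let $y$ be the center of $J$, and put
$$f(x,m)=\lambda g_m\Psi_y(x),\qquad\lambda=\min\Big\{\frac{\sqrt{1-\rho}}2,\ \frac{\sigma}{8c_0\sqrt{C_1}}\Big\}.$$
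Then $f\in\mathcal F$, Assumption 1 holds, and $f$ vanishes outside $J$.

On $\Omega$ we have $\sum_tf(x_t,m_t)^2\le\lambda^2c_0^2C_1\le\sigma^2/64$. Lemma 3 gives $\mathbb P_f(\Omega)\ge\frac14$. On $\Omega$ at least $T/2$ queries lie outside $J$, and $\bar g\ge\frac12$, so
$$R_T\ge\tfrac14\lambda c_0\,T\delta^\nu.$$
The first inequality of the theorem follows from (8) and $n\ge M/3$. The second follows from (2) and Fact 2. □

## B Proof of Theorem 3

### B.1 The Lower Bound

Lemma 1 applies to every policy and every nonzero profile $g$, with $b=\|g\|_\infty$. Taking the supremum over $g$ gives the lower bound in (6). To impose Assumption 1, it suffices to show that strictly positive profiles approach the supremum in (3).

Under condition 1, $\langle\bar v,v_m\rangle=\kappa^2$ for all $m$. The profile of $\bar v/\kappa$ is then $\kappa\mathbf 1$, and it attains the upper bound $\kappa r(\kappa^2s)$ in (4).

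Under condition 2, the profiles are the vectors with $g^\top K^{-1}g\le1$. Replacing $g$ by its entrywise absolute value $|g|$ does not increase this quadratic form. It also preserves $\|g\|_\infty$ and does not decrease $|\bar g|$. For $0<\epsilon<1$, the vector
$$(1-\epsilon)|g|+\epsilon\,\mathbf 1\big/\sqrt{\mathbf 1^\top K^{-1}\mathbf 1}$$
is a strictly positive profile. Let $\epsilon\to0$ and use the continuity of $r$ on $(0,\infty)$. □

### B.2 The Upper Bounds

Call one execution of Step 2 a *visit*. Lemma 4 supplies the decomposition (5). Lemmas 5 and 6 bound the number and length of the visits, and Lemma 7 gives the confidence intervals. For the analysis, we let all $L$ phases finish even if this takes more than $T$ rounds, which can only increase the regret.

The telescoping in the first lemma is that of the fundamental lemma of interpolation theory (Bergh and Löfström, 1976, Section 3.3).

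**Lemma 4.** *For every $\ell\ge1$, vectors satisfying (5) exist.*

*Proof.* Write $\omega=\omega(4^\ell)$, and let $\mathcal B$ be the unit ball of $\mathbb R^M$. For $0\le j\le\ell$ and all $u$,
$$\langle u,\bar v\rangle\le\frac{\omega}{r_j}\Big(\|u\|+2^{\ell-j}\max_m|\langle u,v_m\rangle|\Big).$$
To see this, scale $u$ so that the bracket equals one. Its profile $g$ then satisfies $4^\ell\|g\|_\infty^2\le4^j$, so (3) gives $|\bar g|\,r_j\le\omega$.

The bracket is the support function of the compact convex set $\mathcal B+2^{\ell-j}\mathcal E$. Hence
$$\bar v=p_j+q_j,\qquad p_j\in\frac\omega{r_j}\mathcal B,\qquad q_j\in\frac\omega{r_j}2^{\ell-j}\mathcal E.$$
By (4), we may take $p_\ell=\bar v$ and $q_\ell=0$.

Put $p_{-1}=0$ and $z_j=r_j(p_j-p_{j-1})/(3\omega)$. The sum in (5) telescopes to $\bar v$. Since $r_j$ is nonincreasing in $j$, we have $\|z_j\|\le\frac23$. For $j\ge1$,
$$p_j-p_{j-1}=q_{j-1}-q_j\in\frac{3\omega}{r_j}\,2^{\ell-j}\mathcal E,$$
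so $z_j\in2^{\ell-j}\mathcal E$. □

The next lemma bounds the number of visits by the information gain of a *single* task, whichever tasks are evaluated.

**Lemma 5.** *Stage $j$ of any phase contains at most $G(4^j)$ visits.*

*Proof.* Write $s=4^j$, $r=r_j$ and $z=z_j$, and work in the finite-dimensional span of $\phi(\mathcal N_T)$. Let $\xi$ maximize $\log\det(I+\Sigma_\xi)$ over measures of mass $s$ on $\mathcal N_T$. Put $S=\Sigma_\xi^{1/2}$ and $A=I+S^2$. As in Kiefer and Wolfowitz (1960), first-order optimality gives, for every $x\in\mathcal N_T$,
$$\phi(x)^\top A^{-1}\phi(x)\le\frac{\operatorname{tr}(A^{-1}\Sigma_\xi)}s\le\frac{\log\det A}s\le r^2.$$

Define the symmetric operator $C_t$ by $h^\top C_th=(h\otimes z)^\top V_t^{-1}(h\otimes z)$. Since $\|z\|\le1$, we have $I\succeq C_0\succeq C_1\succeq\dots\succeq0$. The operators $W_t=I+SC_tS$ are therefore nonincreasing, and
$$0\le\log\det W_t\le\log\det A\le G(s).\tag{10}$$

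Consider a visit to $x$, and put $p=SA^{-1}\phi(x)$. Then $\phi(x)-Sp=A^{-1}\phi(x)$, so
$$\|p\|^2+\|\phi(x)-Sp\|^2=\phi(x)^\top A^{-1}\phi(x)\le r^2.$$
The vectors $(p,\,C_t^{1/2}Sp)$ and $(0,\,C_t^{1/2}\phi(x))$ are thus within distance $r$ of each other. Comparing their norms gives, at every time $t$,
$$\Big|\sqrt{p^\top W_tp}-\sigma_t(x;z)\Big|\le r.$$

If the visit starts at time $t$ and ends at time $t'$, it follows that $p^\top W_tp>16r^2$ and $p^\top W_{t'}p\le4r^2$. All eigenvalues of $W_{t'}^{-1}W_t$ are at least $1$, and the largest exceeds $4$. Each visit therefore lowers $\log\det W_t$ by more than $\log4>1$. The claim follows from (10). □

**Lemma 6.** *A visit in stage $j$ of phase $\ell$ lasts at most $Q(1+\sigma^2)\,4^{\ell-j}/r_j^2$ rounds.*

*Proof.* Write $\tau=2^{j-\ell}$, $r=r_j$ and $z=z_j$. By (5), $z=\sum_ma_mv_m$ with $\sum_m|a_m|\le1/\tau$. Before each round of the visit, $\sigma_t(x;z)>r$.

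Consider (MV). By the triangle inequality, the selected task has posterior standard deviation at least $\tau\sigma_t(x;z)>\tau r$. A task about to be selected for the $N$-th time in this visit has been observed at $x$ at least $N-1$ times. Its variance there is at most
$$\frac{\sigma^2}{\sigma^2+N-1}\le\frac{1+\sigma^2}N.$$
So each of the $M$ tasks is selected at most $(1+\sigma^2)/(\tau r)^2$ times.

Consider (MC), and put $b_t=\sigma_t^2(x;z)=\sum_ma_mc_t(x;z,v_m)$. The selected task $m$ has $|c_t(x;z,v_m)|\ge\tau b_t$. Hence
$$b_{t+1}=b_t-\frac{c_t(x;z,v_m)^2}{\sigma^2+\sigma_t^2(x,m)}\le b_t-\frac{\tau^2b_t^2}{1+\sigma^2}.$$
Thus $1/b_t$ grows by at least $\tau^2/(1+\sigma^2)$ per round, starting from a value of at least $1$. Before the $N$-th round of the visit,
$$\frac{N\tau^2}{1+\sigma^2}\le\frac1{b_t}<\frac1{r^2}.$$
This gives $N\le(1+\sigma^2)/(\tau r)^2$. □

**Lemma 7.** *With probability at least $1-1/T$, we have $|\hat f_\ell(x)-\bar f(x)|\le w_\ell$ for every phase $\ell$ and every $x$ active in that phase.*

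*Proof.* The errors $\epsilon_i^\ell=y_i^\ell-f(x_i,m_i)$ are jointly Gaussian and independent across rounds. Within a round,
$$\operatorname{Cov}(\epsilon_i^\ell,\epsilon_i^{\ell'})=\sigma^2+L\sigma^2\big(\mathbb 1\{\ell=\ell'\}-1/L\big)=L\sigma^2\,\mathbb 1\{\ell=\ell'\}.$$
So all these errors are independent $N(0,L\sigma^2)$.

Let phase $\ell$ end at time $t$. Posterior covariances do not depend on observed values. Hence the time $t$, the queries up to $t$ and the active set of the phase are determined by the errors of copies $1,\dots,\ell-1$. Condition on those errors.

For $\psi=\phi(x)\otimes\bar v$,
$$\hat f_\ell(x)-\bar f(x)=-\psi^\top V_t^{-1}\theta+\sigma^{-2}\sum_{i\le t}\psi^\top V_t^{-1}\psi_i\,\epsilon_i^\ell.$$
The first term is at most $\sigma_t(x;\bar v)$ in absolute value. The second is a centered Gaussian with variance
$$L\,\psi^\top V_t^{-1}(V_t-I)V_t^{-1}\psi\le L\sigma_t^2(x;\bar v).$$
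The error therefore exceeds $\beta\sigma_t(x;\bar v)$ with probability at most $1/(LT|\mathcal N_T|)$.

For active $x$, the stopping conditions give $\sigma_t(x;z_j)\le5r_j$ for $j\ge1$. This also holds for $j=0$, because $\sigma_t(x;z_0)\le1$ and $r_0\ge\sqrt{\log2}$. By (5),
$$\sigma_t(x;\bar v)\le15(\ell+1)\,\omega(4^\ell)=w_\ell/\beta.$$
A union bound over $\ell$ and $x$ finishes the proof. □

*Proof of the upper bounds in Theorem 3.* Since $r_j^2=G(4^j)/4^j$, Lemmas 5 and 6 show that each stage of phase $\ell$ lasts at most $Q(1+\sigma^2)4^\ell$ rounds. The phase has $\ell\le L$ stages.

On the event of Lemma 7, the best point of $\mathcal N_T$ is never removed. Every point that survives phase $\ell$ is within $4w_\ell$ of it in objective value. In the first phase, all gaps are at most $2\kappa\le4w_0$, by (4). The regret relative to the best point of $\mathcal N_T$ is therefore at most
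$$\sum_{\ell=1}^L4LQ(1+\sigma^2)\,4^\ell\,w_{\ell-1}+4Tw_L.\tag{11}$$

Because $\sqrt s\,\omega(s)$ is nondecreasing, $\omega(4^{\ell-1})\le2^{L-\ell+1}\omega(4^L)$. Also $T/Q<4^L\le4T/Q$. Hence
$$\sum_{\ell=1}^L4^\ell\,\omega(4^{\ell-1})\le4^{L+1}\omega(4^L)\le16\,\frac TQ\,\omega(T/Q),$$
and (11) is at most $C\beta L^2\,T\omega(T/Q)$.

Restricting to the net adds at most $\kappa\sqrt T$ to the regret. The failure event of Lemma 7 adds at most $2\kappa$ to $\mathbb ER_T$. Both terms are absorbed, since (4) gives
$$T\omega(T/Q)\ge T\omega(T)\ge\kappa\sqrt{T\log2}.$$
Finally, $\beta L^2\le C\Lambda_T$. Taking $Q=1$ proves the upper bound in (6), and taking $Q=M$ proves (7). □
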